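\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eg}{\varepsilon_g}
\newcommand{\eH}{\varepsilon_H}

\begin{document}

\title{\textbf{Tight Sample-Size Lower Bounds for Deterministic Sub-sampled Methods with Arbitrary Subsets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sub-sampled trust-region methods of Gon\c{c}alves and Grapiglia use exact function values and prescribe only the size of each derivative sample. Their guarantees hold for arbitrary subsets and depend neither on the dimension nor on the number of components. We determine how many large samples a deterministic method with such a guarantee needs to find an $\eg$-approximate stationary point of a nonconvex finite sum with bounded sublevel sets, for small $\eg$. With Lipschitz gradients, a first-order method needs $\Omega(\eg^{-2})$ samples that each omit only an $\cO(\eg)$ fraction of the data. Hence the first-order method of Gon\c{c}alves and Grapiglia is optimal both in the fraction it omits and in the number of its nearly full samples. Suppose next that Hessian samples are available and that the Hessians are Lipschitz, with a constant that is not too small. For $h$ between a multiple of $\eg$ and $1/2$, the optimal number of samples omitting less than a fraction $h$ is then $\Theta(\min\{h\eg^{-2},\eg^{-3/2}\})$. The matching method uses the Lipschitz constants and returns an $(\eg,\cO(\sqrt{\eg}))$-approximate second-order stationary point.
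\end{abstract}

\section{Introduction}\label{sec:1}

\noindent\textbf{Motivation and Contributions.} Sub-sampled methods for the possibly nonconvex problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x)
\end{equation}
replace the derivatives of $f$ by those of $f_{\G}:=|\G|^{-1}\sum_{i\in\G}f_i$, where $\G\subset\{1,\dots,d\}$. Gon\c{c}alves and Grapiglia \cite{GG} proposed trust-region methods that evaluate $f$ exactly and impose only a cardinality condition $|\G|\geq(1-h)d$, with $h$ tied to the radius. Their first-order method reaches $\|\nabla f(x)\|\leq\eg$ in $\cO(\eg^{-2})$ iterations. Their second-order method also reaches $\lambda_{\min}(\nabla^2f(x))\geq-\eH$, in $\cO(\max\{\eg^{-2}\eH^{-1},\eH^{-3}\})$ iterations. Both bounds are independent of $n$ and $d$, and both hold whichever subsets are used.

This robustness has a price: the first-order analysis allows the omitted fraction $h$ to be of order $\eg$ at almost every iteration. One may hope that a better method would need such nearly full samples only occasionally, relying on past gradients, exact values and smaller samples in between. We show that this is impossible for first-order methods, and we determine how much Hessian samples help.

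Our results concern deterministic methods that choose the sample sizes but not the subsets, and whose total number of evaluations has some bound, however large, independent of $n$ and $d$. Let $L_g$ and $L_H$ be the Lipschitz constants of the component gradients and Hessians. Let $D_0$ be the sublevel-set constant of \cite{GG}, and let $F_0\leq L_gD_0^2$ bound the initial optimality gap. For suitable absolute constants $c$ and $C$, assume that $\eg\leq cF_0/D_0$ and set $h_*:=C\eg/(L_gD_0)$.
\begin{itemize}
\item Under Lipschitz continuity of the gradients alone, every first-order method needs
\[
\Omega\left(L_gF_0\,\eg^{-2}\right)
\]
gradient samples with more than $(1-h_*)d$ components (Corollary~\ref{cor:first}). The first-order method of \cite{GG} attains this order, and its $h$ never falls below a constant multiple of $h_*$. Thus the necessary number of samples omitting less than a fraction $h$ jumps from zero to order $\eg^{-2}$ when $h$ changes by a constant factor.
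\item Suppose that $L_g/D_0\leq L_H<\infty$ and that Hessian samples are allowed. For every $h\in[h_*,1/2]$, the optimal number of samples with more than $(1-h)d$ components is
\[
\Theta\left(F_0\min\left\{hL_g\,\eg^{-2},\;L_H^{1/2}\eg^{-3/2}\right\}\right)
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). The same order is optimal for second-order points with $\eH\geq\sqrt{L_H\eg}$. At $h=h_*$ it equals $F_0/(D_0\eg)$.
\end{itemize}

The closest earlier result is due to Emmenegger, Kyng and Zehmakan \cite{EKZ}. Building on \cite{CDHS,WS}, they proved that deterministic methods need $\Omega(d\eg^{-2})$ component evaluations, or $\Omega(d\eg^{-3/2})$ with Lipschitz Hessians. They charge for function values, and they hide each new direction in half of the components, so every sample with more than $d/2$ components contains it. The recent bounds for randomized methods \cite{PTJ,Wu} also count component evaluations. None of these results says whether samples of size $0.99d$ could replace most of the nearly full ones. Nor is it enough to hide the new directions in a fixed set of $h_*d$ components, since Remark~\ref{rem:reuse} shows that this cannot give more than $\cO(\eg^{-1})$.

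We use the resisting oracle of \cite{NY}, a variant of the chain of \cite{CDHS}, and the idea from \cite{ACDFSW} of suppressing the newest coordinate of the gradient. Two ingredients are new. First, we build components for which a sample of any prescribed size up to $(1-h_*)d$ can cancel that coordinate exactly. This requires the descent path to visit about $\eg^{-1}$ places at mutual distance about $D_0$. Second, we fit this path into a sublevel set of diameter $\cO(D_0)$ by means of a smooth binary search, without creating stationary points that are easy to find. By comparison, the chain of \cite{CDHS} for Lipschitz Hessians ends at a distance of order $\eg^{-1/4}$. Long descent paths in a bounded planar domain were used earlier by Vavasis \cite{Vav}. Our upper bound updates the gradient by Hessian-vector products, as was done for stochastic oracles in \cite{ACDFSS}.
\\[0.3cm]
\noindent\textbf{Contents.} Section~\ref{sec:2} fixes the problem class and the information available to a method, and constructs the objective function. Section~\ref{sec:3} constructs the components and proves the lower bound. Section~\ref{sec:4} gives the matching second-order method, and Section~\ref{sec:5} concludes.
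\\[0.3cm]
\noindent\textbf{Notation.} We write $\N=\{1,\dots,d\}$ and use $\|\cdot\|$ for Euclidean and induced norms. The $q$th derivative $D^qP$ of a function $P$ is symmetric, so its norm is the maximum of $|D^qP[\xi,\dots,\xi]|$ over unit vectors $\xi$. From now on, $\cO(\cdot)$ hides only absolute constants, unless stated otherwise.

\section{Assumptions and Auxiliary Results}\label{sec:2}

We take $x_0=0$ and use the assumptions of \cite{GG} in the following quantitative form.
\begin{itemize}
\item[\textbf{(A1)}] Each $f_i$ is of class $C^2$ and has an $L_g$-Lipschitz gradient.
\item[\textbf{(A2)}] Each $f_i$ has a stationary point $x_i^*$, and $f(x_0)-\inf f\leq F_0$.
\item[\textbf{(A3)}] All sublevel sets of $f$ are bounded, and $\max_i\|x-x_i^*\|\leq D_0$ whenever $f(x)\leq f(x_0)$.
\item[\textbf{(A4)}] Each $f_i$ has an $L_H$-Lipschitz Hessian.
\end{itemize}
The value $L_H=\infty$ means that \textbf{(A4)} is not imposed.

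A method obtains information through \emph{calls}. In a call it names a point $x\in\R^n$, a size $m\in\N$ and a type, gradient or Hessian. An arbitrary set $\G\subset\N$ with $|\G|=m$ is then selected, possibly a different one at every call. The method receives $\G$, all the values $f_1(x),\dots,f_d(x)$, and either $\nabla f_{\G}(x)$ or $\nabla^2f_{\G}(x)$, according to the type. In particular, a gradient call with $m=1$ provides $f(x)$.

A method is \emph{deterministic} if each call is a function of the previous answers, of $n$ and $d$, and of the problem constants and tolerances. It is \emph{first-order} if it makes no Hessian calls. By adding one call with $m=1$, we may assume that its output is the point of one of its calls.

A call is \emph{$(h_g,h_H)$-heavy} if it is a gradient call with $m>(1-h_g)d$ or a Hessian call with $m>(1-h_H)d$. The other calls are \emph{light}.

\medskip
We now construct the objective function. Fix nondecreasing $C^\infty$ functions $\sigma,\phi:\R\to\R$ such that
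\begin{itemize}
\item $\sigma=0$ on $(-\infty,1/2]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'\leq3$;
\item $\phi$ is odd, $\phi(t)=t$ on $[-1,1]$, $\phi$ is constant on $[2,\infty)$ and $|\phi|\leq2$.
\end{itemize}
Let $\psi(t):=\int_t^0\sigma(-\tau)\,d\tau$. This function is nonnegative and nonincreasing. It vanishes for $t\geq-1/2$ and has slope $-1$ for $t\leq-1$.

Let $N=2^p\geq2$ and $M\geq1$ be powers of two, and let $T=N(M+1)$. We name the coordinates of $w\in\R^T$, in order, as
\[
w=(z_1,y_{1,1},\dots,y_{1,M},\;z_2,y_{2,1},\dots,y_{2,M},\;\dots,\;z_N,y_{N,1},\dots,y_{N,M}),
\]
and we set $u_j:=y_{j,M}$ and $y_{j,0}:=1$. Block $j$ carries the chain
\[
H_j(w):=\frac1M\sum_{i=1}^M\Big[4-\sigma(My_{j,i-1})\big(2+\phi(My_{j,i})\big)\Big]\in[0,4],
\]
which is nonincreasing in each variable. The coordinate $z_j$ will switch this chain on.

The blocks are connected by a binary search. Halving $\{1,\dots,N\}$ repeatedly produces the dyadic intervals. We define a function $W_I$ for each dyadic interval $I$, starting with
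\[
W_{\{j\}}:=-13\phi(z_j)-\sigma(Mu_j)\phi(u_j).
\]
Put $a_r:=(2^r/N)^{1/3}$ and $c_r:=30\cdot2^r-2$. Suppose that $|I|=2^r\geq2$ and that $I$ has left half $I'$ and right half $I''$. We call $\mu=\max I'$ the \emph{split point} of $I$, set $t_I:=5u_\mu/a_r$, and define
\begin{equation}\label{eq:tree}
W_I:=\big[1-\sigma(t_I-2)\big](W_{I'}+c_{r-1})+\sigma(t_I-3)\,(W_{I''}-c_{r-1})-\phi(t_I-3).
\end{equation}
Each $\mu\in\{1,\dots,N-1\}$ is the split point of exactly one interval.

The first weight in \eqref{eq:tree} vanishes for $t_I\geq3$ and the second for $t_I\leq7/2$. Since $c_0=28$ and $c_r=2c_{r-1}+2$, induction gives $|W_I|\leq c_r$. The right-hand side of \eqref{eq:tree} is therefore nonincreasing in $t_I$, and it is nondecreasing in $W_{I'}$ and $W_{I''}$. Hence every $W_I$ is nonincreasing in every coordinate. With $W:=W_{\{1,\dots,N\}}$, we define
\begin{equation}\label{eq:P}
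P(w):=W(w)+\sum_{j=1}^N\sigma(z_j)H_j(w)+\frac1M\sum_{k=1}^T\psi(Mw_k).
\end{equation}
The only positive contribution to a first partial derivative of $P$ is the term $\sigma'(z_j)H_j$ in $\partial P/\partial z_j$. It is at most $12$, and it vanishes for $z_j\leq1/2$.

Every $w$ has a \emph{search path} $I_p\supset\dots\supset I_0=\{j\}$. The path starts at $I_p=\{1,\dots,N\}$ and passes from $I_r$ to its left half if $t_{I_r}<13/4$, and to its right half otherwise. The weight of the discarded half vanishes near $w$. Let $v_r$ be the coordinate $u_\mu$ that defines $t_{I_r}$, and let $\omega_r(v_r)\in[0,1]$ be the weight of the retained half. Then, near $w$,
\begin{equation}\label{eq:path}
W=\sum_{r=1}^p\beta_r(v_r)\prod_{s>r}\omega_s(v_s)+W_{\{j\}}\prod_{s=1}^p\omega_s(v_s),
\qquad \beta_r:=\pm c_{r-1}\omega_r-\phi(t_{I_r}-3).
\end{equation}
The coordinates $v_1,\dots,v_p$ are distinct, and $\omega_r'=\beta_r'=0$ outside $(0,a_r)$.

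We first bound the derivatives of $P$.

\begin{lemma}\label{lem:smooth}
For $q=2,3$ and all $w$, we have $\|D^qP(w)\|=\cO(N+M^{q-1})$.
\end{lemma}
\begin{proof}
For $0\leq i\leq3$ we have $|\omega_r^{(i)}|=\cO(a_r^{-i})$ and $|\beta_r^{(i)}|=\cO(2^ra_r^{-i})$. Differentiate the sum over $r$ in \eqref{eq:path} with respect to $v_{r_1},\dots,v_{r_q}$, where $r_1\leq\dots\leq r_q$. Only the terms with $r\leq r_1$ contribute, and the undifferentiated weights are at most one. Since $2^{r_1}=Na_{r_1}^3$ and $a_{r_1}\leq1$, this partial derivative is
\[
\cO\left(\frac{2^{r_1}}{a_{r_1}\cdots a_{r_q}}\right)=\cO\left(N\prod_{i=2}^q2^{-(r_i-r_1)/3}\right).
\]
For a unit vector $\xi$ and fixed differences $r_i-r_1$, the Cauchy--Schwarz inequality gives $\sum_{r_1}|\xi_{r_1}\cdots\xi_{r_q}|\leq1$. Summing over the differences shows that the $q$th derivative of the sum has norm $\cO(N)$.

Consider the last term of \eqref{eq:path}, and let $1\leq i\leq3$. The $i$th derivative of $\prod_s\omega_s$ has norm $\cO((\sum_sa_s^{-1})^i)=\cO(N^{i/3})$. The function $W_{\{j\}}$ is bounded, and its $i$th derivative is $\cO(M^{i-1})$, because $|\phi(u)|\leq1/M$ wherever a derivative of $\sigma(Mu)$ is nonzero. By the Leibniz rule and the inequality $N^{1/3}M\leq N+M^2$, the last term has $q$th derivative $\cO(N+M^{q-1})$.

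Finally, each summand of $H_j$ involves at most two consecutive coordinates. Therefore $\|DH_j\|=\cO(\sqrt M)$ and $\|D^iH_j\|=\cO(M^{i-1})$ for $i=2,3$. It follows that every term of the two sums in \eqref{eq:P} has $q$th derivative $\cO(M^{q-1})$. Within each sum the terms involve disjoint sets of coordinates, so the same bound holds for the sums.
\end{proof}

The next lemma shows that only one unexplored coordinate is visible at a time.

\begin{lemma}\label{lem:chain}
Let $k$ be the position of $y_{j,i}$, and suppose that $\bar w_k=\dots=\bar w_T=0$. Then, for $w$ near $\bar w$,
\[
P(w)=P(w_1,\dots,w_{k-1},0,\dots,0)-\chi(w)\,y_{j,i},\qquad \chi(w):=\sigma(z_j)\sigma(My_{j,i-1}).
\]
\end{lemma}
\begin{proof}
For $j'\geq j$, the coordinate $u_{j'}$ is close to zero. Thus $\sigma(Mu_{j'})=0$, and $t_I<1$ for the interval $I$ with split point $j'$, if there is one. So $W$ is locally independent of $u_{j'}$. For $j'>j$, the index $j'$ lies in the right half of the interval with split point $j'-1$, and this half has weight zero. So $W$ is also locally independent of $z_{j'}$.

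The chains with $j'>j$ are multiplied by $\sigma(z_{j'})=0$. In $H_j$, the summands after the $i$th are constant, and in the $i$th we have $\phi(My_{j,i})=My_{j,i}$. Since $\psi$ vanishes near zero, the formula follows.
\end{proof}

\begin{lemma}\label{lem:descent}
If $w_T=0$, then there is an index $k$ such that $w_k\leq1$ and $\partial_kP(w)\leq-1$.
\end{lemma}
\begin{proof}
If some $w_k\leq-1/M$, then $\psi'(Mw_k)=-1$ and this index works. Assume that all coordinates exceed $-1/M$, and consider the search path of $w$. If $t_{I_r}\notin[2,4]$, then $\omega_r=1$, and monotonicity gives $\partial_kW_{I_r}\leq\partial_kW_{I_{r-1}}$ for all $k$.
\\[2mm]
\textbf{Case I:} $t_{I_r}\in[2,4]$ for some $r$. Take the largest such $r$. Then $v_r\leq a_r\leq1$ and $\phi'(t_{I_r}-3)=1$, so
\[
\partial P/\partial v_r\leq\partial W_{I_r}/\partial v_r\leq-5/a_r\leq-1.
\]
\textbf{Case II:} $t_{I_r}\notin[2,4]$ for all $r$. Let $I_0=\{j\}$, so that $\partial_kW\leq\partial_kW_{\{j\}}$ for all $k$. We have $u_j<1$: either $j=N$ and $u_j=0$, or the path turns left at the interval with split point $j$.

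If $z_j\leq1$, then $\partial P/\partial z_j\leq-13+12$. If $u_j\geq1/M$, then $\partial P/\partial u_j\leq\partial W_{\{j\}}/\partial u_j=-1$. In the remaining case $\sigma(z_j)=1$, and there is a first $i\in\{1,\dots,M\}$ with $y_{j,i}<1/M$. For this $i$,
\[
\partial P/\partial y_{j,i}\leq-\sigma(My_{j,i-1})\,\phi'(My_{j,i})=-1.\qedhere
\]
\end{proof}

Let $\eta>0$ satisfy
\begin{equation}\label{eq:eta}
\eta N\leq1\quad\text{and}\quad\eta M\leq1/72.
\end{equation}
For a matrix $U\in\R^{n\times T}$ with orthonormal columns $U_1,\dots,U_T$, our objective function is
\begin{equation}\label{eq:f}
f(x):=\eta P(U^\top x)+R(x),\qquad R(x):=\int_0^{\|x\|}t\,\sigma(t/12)\,dt.
\end{equation}
From now on, functions of $w$ are also regarded as functions of $x$, through $w=U^\top x$. The term $R$ bounds the sublevel sets. It cannot balance the descent of Lemma~\ref{lem:descent}, essentially because the binary search pulls outward only on a part of $x$ of bounded norm.

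\begin{lemma}\label{lem:f}
Suppose that \eqref{eq:eta} holds. There is an absolute constant $C_0\geq1$ for which the following statements are true.
\begin{itemize}
\item[(a)] If $\langle U_T,x\rangle=0$, then $\|\nabla f(x)\|\geq\eta/2$.
\item[(b)] Let $f_l=f+q_l$ for $l\in\N$, where the $q_l$ are quadratic forms with $\sum_lq_l=0$ and $\|\nabla^2q_l\|\leq1/2$. Then \textbf{(A1)--(A4)} hold with
\[
(L_g,\;L_H,\;D_0,\;F_0)=\big(C_0,\;C_0(1+\eta M^2),\;40,\;60\eta N\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $\nabla f(x)=\eta U\nabla P(w)+\nu x$, where $\nu:=\sigma(\|x\|/12)$. We first show that
\begin{equation}\label{eq:nu}
\nu\leq\|\nabla f(x)\|.
\end{equation}
Let $\mathcal A:=\{k:w_k\,\partial_kP(w)<0\}$ and $\bar x:=x-\sum_{k\in\mathcal A}w_kU_k$. Then
\[
\langle\nabla f(x),\bar x\rangle=\eta\sum_{k\notin\mathcal A}w_k\,\partial_kP(w)+\nu\|\bar x\|^2\geq\nu\|\bar x\|^2 .
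\]
So it suffices to prove that $\nu>0$ implies $\|\bar x\|\geq1$.

Since $\partial_kP\leq0$ when $w_k\leq0$, every $k\in\mathcal A$ has $w_k>0$ and $\partial_kP<0$. There are two possibilities for such an index.

The first is $\partial_kW<0$. By \eqref{eq:path}, either $w_k=v_r<a_r$ for some $r$, or $w_k<2$ is one of the two coordinates in $W_{I_0}$. The squares of these coordinates add up to at most $\sum_ra_r^2+8\leq11$.

The second is $w_k=y_{j,i}<2/M$ with $z_j>1/2$. If $J$ is the number of blocks with $z_j>1/2$, the squares of these coordinates add up to at most $4J$.

At most one of the coordinates $z_j$ has its index in $\mathcal A$, so $J\leq1+4\|\bar x\|^2$. Therefore
\[
\|x\|^2\leq\|\bar x\|^2+11+4J\leq17\|\bar x\|^2+15.
\]
If $\nu>0$, then $\|x\|>6$, and hence $\|\bar x\|>1$. This proves \eqref{eq:nu}. For the index $k$ of Lemma~\ref{lem:descent}, we now obtain
\[
\|\nabla f(x)\|\geq-\langle\nabla f(x),U_k\rangle\geq\eta-\nu\geq\eta-\|\nabla f(x)\|,
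\]
which proves (a).
\\[2mm]
(b) The smooth radial function $R$ vanishes for $\|x\|\leq6$ and equals $\|x\|^2/2$ plus a constant for $\|x\|\geq12$. Its second and third derivatives are thus bounded independently of $n$. Together with Lemma~\ref{lem:smooth} and \eqref{eq:eta}, this gives the two Lipschitz constants.

Since $|W|\leq30N$, we have $f(0)\leq30\eta N$ and $f\geq R-30\eta N$. This gives the value of $F_0$. Moreover, $R(x)\geq\|x\|^2/2-72$. So $f$ is coercive, and $f(x)\leq f(0)$ implies $\|x\|^2\leq264<17^2$. Similarly, $f_l(x)\geq\|x\|^2/4-102$ and $f_l(0)\leq30$. Hence $f_l$ has a global minimizer $x_l^*$ with $\|x_l^*\|^2\leq528<23^2$, and we may take $D_0=17+23$.
\end{proof}

\section{Lower Bound for Computing Approximate First-Order Critical Points}\label{sec:3}

In this section, we split the function \eqref{eq:f} into components so that a light sample can cancel the effect of the term $-\chi y_{j,i}$ in Lemma~\ref{lem:chain}. Let $Q\geq1$ be an integer, set $K:=NM$, and assume that \eqref{eq:eta} holds and that
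\begin{equation}\label{eq:sizes}
n\geq Q+2K\quad\text{and}\quad d\geq12QK.
\end{equation}

We arrange the components into $\lfloor(d-1)/2\rfloor$ \emph{couples} $\{f+q,\,f-q\}$, each with its own quadratic form $q$. The remaining one or two components are equal to $f$. The average of all components is then $f$, whatever the forms are.

Consider the following $M+2$ families of monomials:
\[
\mathcal E_i:=\{z_jy_{j,i}:1\leq j\leq N\}\quad(1\leq i\leq M),
\]
and the two families obtained by splitting $\{y_{j,i-1}y_{j,i}:1\leq j\leq N,\ 2\leq i\leq M\}$ according to the parity of $i$. Each family has at most $K$ monomials, no two of which share a variable.

Since $K$ is a power of two, there is a Hadamard matrix of order $K$, that is, a $\pm1$ matrix with orthogonal rows. Given a family $\mathcal E$, attach a different row $(\xi_{e,1},\dots,\xi_{e,K})$ to each $e\in\mathcal E$. A \emph{bundle} for $\mathcal E$ consists of $K$ couples with the forms
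\[
q_l:=\frac12\sum_{e\in\mathcal E}\xi_{e,l}\,e,\qquad l=1,\dots,K.
\]
These forms satisfy $\|\nabla^2q_l\|\leq1/2$ and, by orthogonality,
\begin{equation}\label{eq:had}
\sum_{l=1}^K\xi_{e,l}\,q_l=\frac K2\,e\qquad\text{for every }e\in\mathcal E.
\end{equation}

We reserve $\lfloor6\eta d/K\rfloor$ bundles for each $\mathcal E_i$, and $\lfloor6\eta Md/K\rfloor$ bundles for each of the other two families. This takes at most $18\eta Md\leq d/4$ couples. At least $d/4-1\geq2QK$ couples remain. We call them \emph{free} until a form is assigned to them.

\begin{lemma}\label{lem:sample}
The following operation can be performed $Q$ times in succession, without knowing $U$. The input is a pair $(j,i)$, a size $m\in\N$, and numbers $t_1\in[0,3\eta]$ and $t_2\in[0,3\eta M]$, with $t_2=0$ if $i=1$, such that
\begin{equation}\label{eq:room}
2m(t_1+t_2)\leq d-m.
\end{equation}
The operation assigns to some free couples a form $q$ that is divisible by $y_{j,i}$ and satisfies $\|\nabla^2q\|\leq1/2$. It then selects a set $\G$ with $|\G|=m$ such that
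\begin{equation}\label{eq:sample}
f_{\G}=f+(t_1z_j+t_2y_{j,i-1})\,y_{j,i},
\end{equation}
whatever forms are later assigned to the other free couples.
\end{lemma}
\begin{proof}
Put $e_1=z_jy_{j,i}$ and $e_2=y_{j,i-1}y_{j,i}$. For $a=1,2$, write $2mt_a=b_aK+\rho_a$, with $b_a$ an integer and $0\leq\rho_a<K$. By the bounds on $t_a$, at least $b_a$ bundles are available for the family of $e_a$; if $i=1$, then $b_2=\rho_2=0$ and $e_2$ is not used. In $b_a$ of these bundles, select the member $f+\xi_{e_a,l}q_l$ of the $l$th couple, for every $l$. The same bundles may be used again in later operations.

Next let $s=\lceil\rho_1+\rho_2\rceil\leq2K$. If $s>0$, assign the form $q=(\rho_1e_1+\rho_2e_2)/(2s)$ to $s$ free couples, and select the member $f+q$ of each. There are enough free couples to do this $Q$ times.

We have now selected one member from each of
\[
r=(b_1+b_2)K+s=\lceil2m(t_1+t_2)\rceil
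\]
couples. By \eqref{eq:had}, the selected components add up to $rf+m(t_1e_1+t_2e_2)$. We have $r\leq m$ because $2(t_1+t_2)\leq12\eta M\leq1$, and $r\leq d-m$ by \eqref{eq:room}. Thus $0\leq m-r\leq d-2r$.

The $d-2r$ components outside these couples consist of whole couples and one or two copies of $f$. So we can select $m-r$ of them without splitting a couple. They add up to $(m-r)f$, which proves \eqref{eq:sample}.
\end{proof}

We can now choose the samples and the matrix $U$ against a given method.

\begin{lemma}\label{lem:resist}
Suppose that \eqref{eq:eta} and \eqref{eq:sizes} hold. For every deterministic method there are a matrix $U$, components as in Lemma~\ref{lem:f}(b), and samples with the following property. If one of the first $Q$ calls is preceded by fewer than $K$ calls that are $(4\eta,12\eta M)$-heavy, then its point $x$ satisfies $\|\nabla f(x)\|\geq\eta/2$.
\end{lemma}
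\begin{proof}
We fix the columns of $U$ in order while the method runs. Each new column is a unit vector orthogonal to the earlier columns and to the points of all calls made so far, including the current one. This is possible because $n\geq Q+T$.

The run is divided into $K$ stages, one for each coordinate $y_{j,i}$. Let $k$ be the position of this coordinate. At the start of the stage we fix the column of $z_j$ if $i=1$, so that exactly $U_1,\dots,U_{k-1}$ are fixed. The stage ends with its first heavy call, at which we fix $U_k$.

Let $x$ be the point of a call in this stage. In the final instance, $x$ is orthogonal to $U_k,\dots,U_T$. Hence $U^\top x$ is already determined, and Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:local}
f=\tilde f-\eta\chi\,y_{j,i}\quad\text{near }x,
\end{equation}
where $\tilde f$ and $\chi$ are determined by $U_1,\dots,U_{k-1}$.

The component values at $x$ are determined as well. This is clear for the couples that already have a form. A free couple can only receive the zero form or a form divisible by one of $w_k,\dots,w_T$, so both of its members take the value $f(x)$.

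It remains to choose the sample and its derivative. For a sample satisfying \eqref{eq:sample}, put $\zeta:=t_1z_j+t_2y_{j,i-1}-\eta\chi$. Since $y_{j,i}$ vanishes at $x$, \eqref{eq:local} yields
\begin{equation}\label{eq:der}
\begin{aligned}
\nabla f_{\G}(x)&=\nabla\tilde f(x)+\zeta(x)U_k,\\
\nabla^2f_{\G}(x)&=\nabla^2\tilde f(x)+\nabla\zeta(x)U_k^\top+U_k\nabla\zeta(x)^\top.
\end{aligned}
\end{equation}
In the choices below, all coordinates are evaluated at $x$.
\\[2mm]
\textbf{Case I:} a light gradient call. Take $t_2=0$. Take $t_1=\eta\chi/z_j$ if $z_j>1/2$, and $t_1=0$ otherwise. Then $\zeta(x)=0$ and $t_1\leq2\eta$. Condition \eqref{eq:room} holds because $d-m\geq4\eta d$. We apply Lemma~\ref{lem:sample}, and the answer is $\nabla\tilde f(x)$.
\\[2mm]
\textbf{Case II:} a light Hessian call. Take
\[
t_1=\eta\,\sigma'(z_j)\sigma(My_{j,i-1})\leq3\eta,\qquad t_2=\eta M\sigma(z_j)\sigma'(My_{j,i-1})\leq3\eta M.
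\]
Then $\nabla\zeta(x)=0$, and $t_2=0$ if $i=1$. Condition \eqref{eq:room} holds because $d-m\geq12\eta Md$. We apply Lemma~\ref{lem:sample}, and the answer is $\nabla^2\tilde f(x)$.
\\[2mm]
\textbf{Case III:} a heavy call. Fix $U_k$, apply Lemma~\ref{lem:sample} with $t_1=t_2=0$, and answer according to \eqref{eq:der}.

\medskip
In each case the answer involves only columns that are already fixed. After $Q$ calls, after $K$ stages, or when the method stops, whichever comes first, we fix the remaining columns and give the zero form to the remaining free couples. All answers are correct for the resulting instance, so the deterministic method makes the same calls on it. Among the first $Q$ calls, each one preceded by fewer than $K$ heavy calls has its point orthogonal to $U_T$. Lemma~\ref{lem:f}(a) completes the proof.
\end{proof}

Rescaling gives our main result.

\begin{theorem}\label{thm:lower}
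There are absolute constants $C\geq1$ and $0<c\leq1/(2C)$ with the following property. Let $L_g,D_0,F_0,\eg>0$, $L_H\in(0,\infty]$ and $h$ satisfy
\begin{equation}\label{eq:regime}
F_0\leq L_gD_0^2,\qquad L_H\geq\frac{L_g}{D_0},\qquad\eg\leq\frac{cF_0}{D_0},\qquad h_*:=\frac{C\eg}{L_gD_0}\leq h\leq\frac12.
\end{equation}
Let $Q\geq1$, $n\geq Q+2L_gF_0\eg^{-2}$ and $d\geq12QL_gF_0\eg^{-2}$ be integers. Then, for every deterministic method, there are an instance of \eqref{prob} satisfying \textbf{(A1)--(A4)} and samples of the requested sizes for which the following holds. If one of the first $Q$ calls is made at a point with $\|\nabla f(x)\|\leq\eg$, then it is preceded by at least
\begin{equation}\label{eq:lower}
c\,F_0\min\left\{hL_g\,\eg^{-2},\;L_H^{1/2}\eg^{-3/2}\right\}
\end{equation}
calls that are $(h_*,h)$-heavy. These calls are also $(h,h)$-heavy.
\end{theorem}
\begin{proof}
Let $\kappa=1/(3200C_0)$, $C=216/\kappa$ and $\eta=3\eg/(\kappa L_gD_0)$, so that $h_*=72\eta$. Let $N$ and $M$ be the largest powers of two such that
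\[
N\leq\frac{\kappa F_0}{5\eg D_0}\qquad\text{and}\qquad M\leq\min\left\{\frac{h}{72\eta},\;\sqrt{\frac{L_HD_0}{L_g\eta}}\right\}.
\]
If $c\leq\kappa/10$, then \eqref{eq:regime} gives $N\geq2$, $M\geq1$ and \eqref{eq:eta}. Also $K=NM\leq L_gF_0\eg^{-2}$, so \eqref{eq:sizes} holds.

Put $\lambda=D_0/40$. To components $f_l$ as in Lemma~\ref{lem:f}(b), associate
\[
\hat f_l(x):=\kappa L_gD_0\lambda\,f_l(x/\lambda).
\]
These functions satisfy \textbf{(A1)--(A4)} with the required constants:
\begin{itemize}
\item their gradients are Lipschitz with constant $40\kappa C_0L_g\leq L_g$;
\item their Hessians are Lipschitz with constant $\frac{L_g}{2D_0}(1+\eta M^2)\leq L_H$;
\item the distances in \textbf{(A3)} are at most $40\lambda=D_0$;
\item the initial gap is at most $60\eta N\kappa L_gD_0\lambda=\frac92\eg D_0N\leq F_0$.
\end{itemize}

A deterministic method for the $\hat f_l$ defines one for the $f_l$, with the same sample sizes, and we apply Lemma~\ref{lem:resist} to it. The bound $\eta/2$ on the gradient becomes $\kappa L_gD_0\eta/2>\eg$. Since $4\eta\leq h_*$ and $12\eta M\leq h$, every $(4\eta,12\eta M)$-heavy call is $(h_*,h)$-heavy. Finally,
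\[
K\geq\frac{\kappa F_0}{20\,\eg D_0}\min\left\{\frac{\kappa hL_gD_0}{216\,\eg},\;D_0\sqrt{\frac{\kappa L_H}{3\eg}}\right\},
\]
which is at least \eqref{eq:lower} when $c$ is small enough.
\end{proof}

Taking $L_H=\infty$ and $h=1/2$ gives the result for Lipschitz gradients.

\begin{corollary}\label{cor:first}
Let $F_0\leq L_gD_0^2$ and $\eg\leq cF_0/D_0$. Suppose that a deterministic first-order method finds a point with $\|\nabla f(x)\|\leq\eg$ for all instances satisfying \textbf{(A1)--(A3)} and all choices of samples, within a number of calls independent of $n$ and $d$. Then, in the worst case, it requests at least $\frac c2L_gF_0\eg^{-2}$ gradient samples with
\[
|\G|>\left(1-\frac{C\eg}{L_gD_0}\right)d.
\]
The same holds if the method may also request Hessian samples of size at most $d/2$.
\end{corollary}

\begin{remark}\label{rem:GG}
(i) Algorithm~1 of \cite{GG} matches Corollary~\ref{cor:first}. Run it with $\Delta_0=\Delta_{\max}=D_0$ and the smallest permitted sample sizes, and let the constants here depend on its parameters $\alpha$ and $\gamma$. By \cite[Theorem~3.7]{GG}, it reaches $\|\nabla f(x_k)\|\leq\eg$ in $\cO(L_gF_0\eg^{-2})$ iterations. Until then, its radius satisfies $\Delta_k\geq(1-\alpha)\eg/(15L_g)$ \cite[Lemma~3.4]{GG}. Each iteration tries the fractions $h=\gamma^{-j}\Delta_k/D_0$ for $j=0,1,\dots$, and stops doing so at the latest when $h<\eg/(10L_gD_0)$ \cite[Lemma~2.4(c)]{GG}. Hence $h$ never falls below a constant multiple of $h_*$. For $d\geq1/h_*$, a sample has more than $(1-h_*)d$ components only if $h<2h_*$, and this happens $\cO(1)$ times per iteration.

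(ii) The restriction to arbitrary subsets is essential for a bound on sample sizes. A method that selects its subsets can recover $\nabla f(x)$ from two complementary samples.
\end{remark}

\section{Method for Computing Approximate Second-Order Critical Points}\label{sec:4}

In this section, we show that the bound \eqref{eq:lower} is attained when $L_H<\infty$, even if the goal is a point with
\begin{equation}\label{eq:sosp}
\|\nabla f(x)\|\leq\eg\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\geq-\eH,\qquad\eH:=\sqrt{L_H\eg}.
\end{equation}
Let $0<h\leq1/2$ and $d\geq1/h$. A sample $\mathcal H$ of size $\lfloor(1-h)d\rfloor$ omits a fraction $\theta\leq2h$ of the components, and $f-f_{\mathcal H}=\theta(f_{\N\setminus\mathcal H}-f_{\mathcal H})$. As in \cite[Lemma~2.1]{GG}, assumption \textbf{(A1)} then gives
\begin{equation}\label{eq:herr}
\|\nabla^2f(x)-\nabla^2f_{\mathcal H}(x)\|\leq4hL_g.
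\end{equation}
The method below uses such samples to update a gradient estimate $g_k$. It requests a full gradient only when the distance $\ell_k$ travelled since the previous one becomes too large.

\begin{mdframed}
\noindent\textbf{Algorithm A:} Sub-sampled method with rare full gradients
\\[0.2cm]
\noindent\textbf{Step 0.} Given $L_g$, $L_H$, $\eg$ and $h$, set $g_0:=\nabla f(x_0)$, $\ell_0:=0$ and $k:=0$. All Hessian samples have size $\lfloor(1-h)d\rfloor$.
\\[0.2cm]
\noindent\textbf{Step 1.} If $\|g_k\|>3\eg/4$, set $s_k:=-\dfrac{\eg}{2L_g}\dfrac{g_k}{\|g_k\|}$ and go to Step~3.
\\[0.2cm]
\noindent\textbf{Step 2.} Request a sampled Hessian $B_k$ at $x_k$. If $\lambda_{\min}(B_k)\geq-3\eH/4$, return $x_k$. Otherwise, let $v$ be a unit eigenvector for $\lambda_{\min}(B_k)$, and choose $s_k\in\{\pm\sqrt{\eg/L_H}\,v\}$ so as to minimize $f(x_k+s_k)$.
\\[0.2cm]
\noindent\textbf{Step 3.} Set $x_{k+1}:=x_k+s_k$. If $\ell_k+\|s_k\|>\eg/(20hL_g)$, set $g_{k+1}:=\nabla f(x_{k+1})$ and $\ell_{k+1}:=0$. Otherwise, set $\ell_{k+1}:=\ell_k+\|s_k\|$ and $J_k:=\lceil L_H\|s_k\|/(2hL_g)\rceil$, and use $J_k$ Hessian calls to form
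\begin{equation}\label{eq:transport}
g_{k+1}:=g_k+\frac1{J_k}\sum_{i=0}^{J_k-1}\nabla^2f_{\mathcal H_i}\Big(x_k+\frac i{J_k}s_k\Big)s_k.
\end{equation}
\noindent\textbf{Step 4.} Increase $k$ by one and go to Step~1.
\end{mdframed}

\begin{lemma}\label{lem:alg}
Suppose that \textbf{(A1)}, \textbf{(A2)} and \textbf{(A4)} hold with $L_H<\infty$, that $h\leq\min\{1/2,\eH/(16L_g)\}$, and that $d\geq1/h$. For any samples, Algorithm~A returns a point satisfying \eqref{eq:sosp}. It uses at most $1+240\,hL_gF_0\eg^{-2}$ full gradients, and its total number of calls is
\begin{equation}\label{eq:total}
\cO\left(1+\frac{L_gF_0}{\eg^2}+\frac{L_H^{1/2}F_0}{\eg^{3/2}}+\frac{L_HF_0}{hL_g\eg}\right).
\end{equation}
\end{lemma}
\begin{proof}
The increment in \eqref{eq:transport} approximates $\nabla f(x_{k+1})-\nabla f(x_k)=\int_0^1\nabla^2f(x_k+\tau s_k)s_k\,d\tau$. By \eqref{eq:herr} and \textbf{(A4)}, its error is at most
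\[
4hL_g\|s_k\|+\frac{L_H\|s_k\|^2}{2J_k}\leq5hL_g\|s_k\|.
\]
By induction, $\|g_k-\nabla f(x_k)\|\leq5hL_g\ell_k\leq\eg/4$. Also $\|B_k-\nabla^2f(x_k)\|\leq\eH/4$. So a returned point satisfies \eqref{eq:sosp}.

For a step from Step~1, we have
\[
f(x_k)-f(x_{k+1})\geq\frac{\eg}2\|s_k\|-\frac{L_g}2\|s_k\|^2=\frac{\eg}4\|s_k\|.
\]
For a step from Step~2, we have $\langle\nabla^2f(x_k)v,v\rangle\leq-\eH/2$. Averaging the Taylor bounds for the two signs gives
\[
f(x_k)-f(x_{k+1})\geq\frac{\eH}4\|s_k\|^2-\frac{L_H}6\|s_k\|^3=\frac{\eg}{12}\|s_k\|.
\]
Therefore $\sum_k\|s_k\|\leq12F_0/\eg$. The path between two consecutive full gradients is longer than $\eg/(20hL_g)$, which gives the bound on their number.

Every step has length $\eg/(2L_g)$ or $\sqrt{\eg/L_H}$. So the number of steps is at most
\[
24L_gF_0\eg^{-2}+12L_H^{1/2}F_0\eg^{-3/2},
\]
and the algorithm stops. Iteration $k$ makes $\cO(1+L_H\|s_k\|/(hL_g))$ calls, and summing over $k$ gives \eqref{eq:total}.
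\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that \eqref{eq:regime} holds with $L_H<\infty$. There is a deterministic method that returns a point satisfying \eqref{eq:sosp} for every instance with $d\geq1/h$ satisfying \textbf{(A1)--(A4)} and for any samples. It makes $\cO(L_HD_0F_0\eg^{-2})$ calls, of which
\begin{equation}\label{eq:upper}
\cO\left(F_0\min\left\{hL_g\,\eg^{-2},\;L_H^{1/2}\eg^{-3/2}\right\}\right)
\end{equation}
are $(h,h)$-heavy.
\end{theorem}
\begin{proof}
By \eqref{eq:regime}, we have $\eg\leq L_gD_0\leq L_HD_0^2$ and $hL_g\geq\eg/D_0$. Hence the expression inside \eqref{eq:upper} is at least $F_0/(D_0\eg)\geq1$, and each term in \eqref{eq:total} is at most $L_HD_0F_0\eg^{-2}$. Note also that $L_H^{1/2}\eg^{-3/2}=\eH\eg^{-2}$.

If $16hL_g\leq\eH$, use Algorithm~A. Its only heavy calls are the full gradients, and Lemma~\ref{lem:alg} gives both bounds.

Otherwise, use the cubic Newton method with full samples. For a function with an $L_H$-Lipschitz Hessian and initial gap at most $F_0$, it reaches \eqref{eq:sosp} with $\cO(1+L_H^{1/2}F_0\eg^{-3/2})$ evaluations of the gradient and Hessian \cite{NP}. Since $\eH<16hL_g$, this is of order \eqref{eq:upper}.
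\end{proof}

To compare with \cite{GG}, fix the problem constants and take $\eH=\sqrt{L_H\eg}$. The analysis of the second-order method in \cite{GG} allows $\cO(\eg^{-5/2})$ iterations with nearly full gradient samples. With $h=h_*$, Theorem~\ref{thm:upper} uses $\cO(\eg^{-2})$ calls in total, and only $\cO(\eg^{-1})$ of them have more than $(1-h_*)d$ components. By Theorem~\ref{thm:lower}, the last order cannot be reduced.

\begin{remark}\label{rem:reuse}
Corollary~\ref{cor:first} depends on the subset being allowed to change between calls. Suppose that $d\geq1/h$ and that the same set $\G$ of size $\lfloor(1-h)d\rfloor$ can be used at $x_k$ and at $x_{k+1}$. In Algorithm~A, stop on reaching Step~2, and replace \eqref{eq:transport} by the recursive estimate of \cite{SARAH},
\[
g_{k+1}:=g_k+\nabla f_{\G}(x_{k+1})-\nabla f_{\G}(x_k).
\]
By \eqref{eq:herr}, the error of this increment is at most $4hL_g\|s_k\|$. The proof of Lemma~\ref{lem:alg} then gives $\|\nabla f(x)\|\leq\eg$ with $\cO(1+hL_gF_0\eg^{-2})$ full gradients, without \textbf{(A4)}. For $h=h_*$, this is $\cO(1+F_0/(D_0\eg))$.
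\end{remark}

\section{Conclusion}\label{sec:5}

We studied deterministic methods that control only the cardinalities of their samples and whose guarantees are independent of $n$ and $d$. With Lipschitz gradients, the first-order method of \cite{GG} cannot be improved in order: $\Omega(\eg^{-2})$ gradient samples must contain all but an $\cO(\eg)$ fraction of the data, even when all component values are known exactly. With Lipschitz Hessians and Hessian samples, in the range \eqref{eq:regime}, the optimal number of samples omitting less than a fraction $h$ is $\Theta(\min\{h\eg^{-2},\eg^{-3/2}\})$ for fixed problem constants.

Our lower bound does not cover randomized methods, or methods whose number of calls grows linearly with $n$ or $d$. For $\eH<\sqrt{L_H\eg}$ it remains valid, but we do not claim that it is tight.

\end{document}
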